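# Exploiting and Learning Sketches Without a State Language

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy sketches split planning problems into subproblems of bounded width, which the IW algorithm solves in polynomial time. The method needs no action model, but it needs the atoms that make up the states. We show that bounded width can be exploited while the atoms stay hidden. Suppose that a deterministic simulator marks each transition with one of $d$ labels, and that the label determines the change of state. Then a search that prunes by linear dependence solves every problem of width $k$ optimally within $\binom{d+k}{k}$ expansions. The action names of a well-formed STRIPS problem are such labels. If the planner instead sees $d$-dimensional vectors, and the atoms are unknown affine functions of them up to an error $\varepsilon$, the number of expansions needed changes from polynomial to superpolynomial at $\varepsilon=d^{-1/2}$, up to logarithmic factors, for every fixed positive width. We also show that a sketch can be learned without a feature pool, provided that its features are low-degree polynomials of the observations and that a teacher can say whether a state is a subgoal. For sketches that we call simple, with bounded width, degree, and number of features, the learner solves every problem in polynomial time and needs the teacher on polynomially many problems only. The teacher cannot be replaced by the goal signal nor, assuming local pseudorandom generators, by example plans.

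## 1 Introduction

Width-based planners ask little of a problem description. They can run on a simulator, as they never inspect preconditions or effects (Francès et al. 2017). With some knowledge about subgoals, given as a **policy sketch**, they solve entire benchmark domains in polynomial time (Bonet and Geffner 2021; Drexler, Seipp, and Geffner 2021). What they do need is a **state language**: IW prunes a state by looking at its atoms, and the features of a sketch are built from the domain predicates.

Drexler, Seipp, and Geffner (2021) end with the challenge of learning sketches from the inputs of deep reinforcement learning, where no such language is given. Sketch learners have been developed since, but they rely on the predicates (Drexler, Seipp, and Geffner 2022; Aichmüller and Geffner 2025). Versions of IW run on pixels and on learned features, but to our knowledge they have no guarantee in terms of the width of the underlying problem.

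In this work, we show that under broad conditions **the atoms have to exist but do not have to be known**. Our main result is that a sketch of bounded width can be executed in polynomial time by a planner that never sees a state. The planner needs a deterministic simulator, a test for subgoals, and a labeling of the transitions with polynomially many labels, such that equal labels mean equal changes of state. It does not know what the changes are, and it does not reconstruct the atoms. The labels can be action names in well-formed STRIPS problems, or differences of a random additive hash of the state.

We then consider vector observations from which the atoms can be read off by unknown affine functions with some error. We determine, up to logarithmic factors, the largest error that permits a polynomial number of simulator calls. It does not depend on the width.

Last, we address learning. If the features of a sketch are unknown polynomials of bounded degree in the observations, its subgoal test can be learned from yes/no answers. For fixed width and number of features, the bounds are polynomial when the rules meet a syntactic condition, and quasi-polynomial otherwise. This answers the challenge in a restricted form, as the observations are not arbitrary and the learner has a teacher. We prove that neither restriction can simply be dropped.

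We first review width and sketches, and then present the search algorithm and the results for labels, noisy vectors, and learning. Lower bounds, related work, and conclusions follow.

## 2 Planning, Width, and Sketches

A *classical planning problem* $P$ has a set of atoms, states that are sets of atoms, deterministic actions, an initial state $s_0$, and goal states. A *node* is an action sequence applicable in $s_0$, and its *depth* is its length. For an atom $p$, we write $p(u)\in\{0,1\}$ for its value in the state reached by node $u$. A plan is optimal if no plan is shorter, and $b$ bounds the branching factor. Negated atoms that are to be used in tuples count as further atoms.

**Definition 1** (Width; Lipovetzky and Geffner 2012). A problem $P$ has **width** at most $k$ if it is solvable in at most one step, or if there is a chain $t_0,\dots,t_m$ of tuples of at most $k$ atoms such that:

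1. $t_0$ is true in $s_0$,
2. for $i<m$, every optimal plan for $t_i$ extends by one action to an optimal plan for $t_{i+1}$,
3. every optimal plan for $t_m$ is an optimal plan for $P$.

In such a chain, the optimal plans for $t_i$ have length $i$.

A **sketch** $R$ is a set of rules $C\mapsto E$ over a set $\Phi$ of Boolean features $p$ and numerical features $n$, the latter with non-negative integer values. Conditions in $C$ have the form $p$, $\neg p$, $n=0$, or $n>0$. Effects in $E$ have the form $p$, $\neg p$, $p?$, $n{\downarrow}$, $n{\uparrow}$, or $n?$. A pair of states $(s,s')$ satisfies the rule if $C$ holds in $s$, the features change as $E$ prescribes, and the features that $E$ does not mention keep their values. A question mark allows any change.

The **subgoals** $G_R(s)$ are the states $s'$ such that $(s,s')$ satisfies some rule. The subproblem $P[s]$ starts in $s$ and asks for a goal of $P$ or a state in $G_R(s)$. The *$R$-reachable* states are $s_0$ and, for each $R$-reachable $s$ and each rule, the states $s'$ closest to $s$ such that $(s,s')$ satisfies the rule. The sketch has **width** at most $k$ over a class $\mathcal Q$ if $P[s]$ has width at most $k$ for all $P\in\mathcal Q$ and all $R$-reachable $s$ (Drexler, Seipp, and Geffner 2021).

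All sketches below are **terminating**. We use only the consequence that no feature valuation repeats in a sequence of non-goal states in which each state is a subgoal of the previous one. We write $H$ for a bound on the number of feature valuations in a problem, and assume, as is usual, that numerical features have polynomially bounded values. Then $H$ is polynomial for fixed $|\Phi|$. The algorithm $\mathrm{SIW}_R$ solves the subproblems one after the other with IW.

## 3 Serialized Search with Hidden States

The planner accesses $P$ through a **simulator**. It can expand any node that it has generated, and is told which of the children are goals. It cannot read atoms or compare states. A sketch is accessed through a **subgoal test** that says, for two nodes with states $s$ and $s'$, whether $s'\in G_R(s)$. For the goal-counting sketch of plain SIW, this test just reports whether the score has improved.

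Everything else that the planner observes is summarized in a **view** $\varphi$, which maps nodes to rational vectors of dimension $d\geq1$. An atom $p$ is **visible** if there is an affine function $\ell_p$ such that, for all nodes $u$,
$$\ell_p(\varphi(u))\neq0\iff p(u)=1 .$$
The planner knows neither these functions nor the number of atoms.

Let $M=\binom{d+k}{k}$, and let $v(u)\in\mathbb Q^M$ list the values of all monomials of degree at most $k$ at $\varphi(u)$. The algorithm **Span($k$)** is a breadth-first search that returns as soon as it generates a goal node, the root included. Any other node $u$ is kept for expansion if $v(u)$ is not a linear combination of the vectors of the nodes kept before, and is pruned otherwise.

**Theorem 2.** *Span($k$) expands at most $M$ nodes and runs in time polynomial in $M$, $b$, and the bit length of the view. If $P$ has width at most $k$ and its atoms are visible, Span($k$) returns an optimal plan.*

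*Proof.* The vectors of the kept nodes are linearly independent, so there are at most $M$ of them. Each of the at most $bM$ children is tested by Gaussian elimination.

The root is kept unless it is a goal, because its vector contains the monomial $1$. This settles the problems solvable in at most one step. Otherwise, let $t_0,\dots,t_m$ be a chain as in Definition 1. The polynomial $\prod_{p\in t_i}\ell_p$ has degree at most $k$. Hence there is a linear function $h_i$ such that $h_i(v(u))\neq0$ iff $t_i$ is true at $u$.

We show by induction on $i<m$ that, unless the search returns earlier, it keeps an optimal plan for $t_i$. For $i=0$ this is the root. If an optimal plan for $t_{i-1}$ is kept, its expansion generates an optimal plan $u$ for $t_i$, of depth $i$. If $u$ is kept, we are done. Otherwise $v(u)=\sum_j c_jv(u_j)$ for kept nodes $u_j$, all of depth at most $i$. Since $h_i(v(u))\neq0$, we have $h_i(v(u_j))\neq0$ for some $j$. This node makes $t_i$ true within $i$ steps, so it is an optimal plan for $t_i$.

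The kept plan for $t_{m-1}$ has a child that is an optimal plan for $t_m$, and thus for $P$. Nodes are generated in order of depth, so the plan returned has length at most $m$ and is optimal. ∎

The algorithm **Span$_R$($k$)** starts with $s=s_0$, runs Span($k$) on $P[s]$ using the subgoal test, moves to the node returned, and repeats until it reaches a goal of $P$.

**Theorem 3.** *Let $R$ have width at most $k$ over $\mathcal Q$, and let the atoms be visible in each subproblem. Then Span$_R$($k$) solves every $P\in\mathcal Q$ with at most $H$ calls to Span($k$).*

*Proof.* If $s$ is $R$-reachable, Theorem 2 yields an optimal plan for $P[s]$. It ends in a goal of $P$ or in a closest subgoal, which is again $R$-reachable. By termination, the calls start from states with distinct feature valuations. ∎

## 4 Planning Without Seeing the States

We now show that a suitable view can be computed from the transitions alone. Let the simulator attach a label to each transition. The *change* of a transition $(s,s')$ is the vector with entries $p(s')-p(s)$. The labeling is **faithful** if any two reachable transitions with the same label have the same change.

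**Theorem 4.** *Let $R$ be a sketch of width at most $k$ over $\mathcal Q$, and let the simulator of $P\in\mathcal Q$ have a faithful labeling with $d$ labels. Given $k$ and the subgoal test, and with no access to the states, $P$ can be solved with at most $H\binom{d+k}{k}$ expansions, in time polynomial in this number and $b$. If $P$ itself has width at most $k$, it can be solved optimally with $\binom{d+k}{k}$ expansions and no subgoal test.*

*Proof.* In the subproblem $P[s]$, let $\varphi_\lambda(u)$ be the number of transitions with label $\lambda$ on the path from $s$ to $u$. Let $\delta_\lambda$ be the change that belongs to $\lambda$. Summing the changes along the path gives
$$p(u)=p(s)+\sum_\lambda\delta_\lambda(p)\,\varphi_\lambda(u).$$
So every atom is visible, and Theorems 2 and 3 apply. The counts are at most $M$, because all proper ancestors of a generated node are kept. The set of labels need not be known in advance, as a label that has not occurred yet has count zero at all generated nodes. ∎

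The algorithm does not depend on how the states are described. The number $k$ can therefore be the least width over *all* encodings for which the labels are faithful, including encodings that nobody has written down.

### 4.1 Action Names

A STRIPS problem is *well-formed* if every effect of an action changes the state whenever the action is applied (cf. Gösgens, Jansen, and Geffner 2025). The names of the ground actions are then faithful labels, and they can be arbitrary identifiers. In Driverlog, for example, the value of $in(p,t)$ is its initial value, plus the number of times that $p$ was loaded into $t$, minus the number of times that it was unloaded from $t$. Span($k$) uses this identity without knowing which identifiers stand for loading.

### 4.2 Hashes and Images

Suppose that actions have no meaningful names, and that the planner observes $o(s)=\sum_{p\in s}w_p$ for unknown numbers or vectors $w_p$. An image that is a sum of sprites has this form. The differences $o(s')-o(s)$ are faithful labels as long as distinct changes have distinct differences. Conditional effects are allowed, and $o(s)$ need not determine $s$. A single short number is enough.

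**Corollary 5.** *Let $P$ have $N$ atoms, let each transition change at most $\kappa$ of them, and let $d=(2N+1)^\kappa$. Draw the $w_p$ independently and uniformly from $\{1,\dots,\lceil d^2/\eta\rceil\}$. With probability at least $1-\eta$, the bounds of Theorem 4 hold for a planner that sees the numbers $o(s)$ in place of labels. These numbers have $O(\kappa\log N+\log(1/\eta))$ bits.*

*Proof.* There are at most $d$ changes. Two distinct changes differ at some atom $p$, and once the other weights are fixed, at most one value of $w_p$ gives them the same difference. A union bound over the pairs of changes shows that the labeling is faithful with probability at least $1-\eta$. ∎

### 4.3 Arbitrary STRIPS Domains

Well-formedness is not needed if the action names show their arguments. Consider a STRIPS domain whose schemas mention no constants and whose predicates have arity at most $\alpha$. A *pattern* of arity $i$ is a schema together with a sequence of $i$ of its argument positions (cf. Gösgens, Jansen, and Geffner 2025). A ground action of that schema *matches* the pattern at an object tuple $o$ if its arguments in these positions are $o$. Let $K$ be the number of patterns of arity at most $\alpha$, which is a constant of the domain.

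**Theorem 6.** *Suppose that the planner knows $\alpha$, the $n$ objects, and the names and arities of the schemas, and that it sees the schema and arguments of each action. Then it can compute a view of dimension at most $2\cdot3^K(\alpha+1)n^\alpha$ in which all atoms are visible. Hence, for every fixed STRIPS domain, every sketch of bounded width can be executed in polynomial time from these inputs and the subgoal test.*

*Proof.* The view has one coordinate for each tuple $o$ of $i\le\alpha$ objects, each pair $(X,Y)$ of disjoint sets of patterns of arity $i$, and each initial bit. The coordinate starts with that bit. An action sets it to $1$ if it matches a pattern of $X$ at $o$, and otherwise to $0$ if it matches a pattern of $Y$ at $o$. Other actions leave it unchanged.

For an atom $p(o)$, let $X$ be the patterns of the add effects on $p$, let $Y$ be the remaining patterns of the delete effects on $p$, and take the value of $p(o)$ at the root as the initial bit. This coordinate equals $p(o)$ at every node, so the atom and its negation are visible. ∎

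## 5 Planning from Noisy Vectors

A learned embedding will not represent the atoms exactly. A view is **$\varepsilon$-accurate** if each atom $p$ has an affine function $\ell_p$ with $|\ell_p(\varphi(u))-p(u)|\le\varepsilon$ at all nodes $u$.

Tuples of $k$ atoms are represented in dimension about $d^k$, so one may expect the tolerable error to shrink with $k$. For the number of simulator calls it does not. The reason is that Boolean functions close to a space of low dimension lie exactly in a slightly larger one. Let
$$\rho=(d+1)\lceil2\log_2(4d+4)\rceil .$$
For a finite set $U$ of nodes, let $\mathcal B(U)$ be the set of functions $U\to\{0,1\}$ that are within $\varepsilon$ of an affine function of $\varphi$ everywhere on $U$.

**Lemma 7.** *If $\varepsilon^2\le1/(8\rho)$, then $\mathcal B(U)$ spans a space of dimension less than $\rho$.*

*Proof.* Otherwise, some $\rho$ functions and $\rho$ nodes give a nonsingular $\rho\times\rho$ matrix $B$ with entries in $\{0,1\}$. Its determinant is a nonzero integer. Let $a=d+1$. The matrix $B$ is entrywise within $\varepsilon$ of a matrix of rank at most $a$.

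Each of the $a$ largest singular values of $B$ is at most $\rho$. By the Eckart–Young theorem, the squares of the other $\rho-a\ge\rho/2$ singular values sum to at most $\varepsilon^2\rho^2\le\rho/8$. The mean of these squares is thus at most $1/4$. The inequality of arithmetic and geometric means gives
$$1\le|\det B|\le\rho^a\,2^{-(\rho-a)}=(2\rho)^a\,2^{-\rho}.$$
With $\rho=aj$, this says that $2^j\le2aj$. But $2^{j/2}\ge4a$ by the choice of $\rho$, and $2^{j/2}\ge j$ because $j\ge4$. So $2^j\ge4aj$, a contradiction. ∎

**Theorem 8.** *Let $k\geq1$, and let $P$ have width at most $k$ and an $\varepsilon$-accurate view of dimension $d$, with $k$ and $\varepsilon$ known.*

*(a) If $\varepsilon\le1/\sqrt{8\rho}$, an optimal plan can be found with at most $\rho^{2k}$ expansions, with no bound on the computation between them.*

*(b) If $\varepsilon\le1/(8M)$, an optimal plan can be found in time polynomial in $\rho^k$, $b$, and the bit length of the view.*

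*Proof.* We search layer by layer. The set $U_0$ contains the root, and $U_{i+1}$ consists of the children of a selected subset of $U_i$. The search returns the first goal generated. It suffices to select so that every tuple of at most $k$ atoms that is true at a node of $U_i$ is also true at a selected node. Indeed, by induction, $U_i$ then contains an optimal plan for the tuple $t_i$ of the chain, and $U_m$ contains an optimal plan for $P$.

(a) Let $W(U)$ be the span of the products of $k$ functions from $\mathcal B(U)$. By Lemma 7, its dimension is at most $\rho^k$. The set $\mathcal B(U)$ contains the constant $1$ and all atoms, so $W(U)$ contains the indicator function of every tuple of at most $k$ atoms. The planner can compute $\mathcal B(U_i)$ by solving one linear program for each Boolean function on $U_i$. It then selects $\dim W(U_i)$ nodes such that no nonzero function in $W(U_i)$ vanishes on all of them. This selection has the required property.

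It remains to bound $m$. Let $u_j$ be an optimal plan for $t_j$. The tuple $t_i$ is true at $u_i$ and false at $u_j$ for $j<i$. So the indicator functions of $t_0,\dots,t_m$ are linearly independent in $W(\{u_0,\dots,u_m\})$, and $m<\rho^k$.

(b) We have $d+1\le M\le\rho^k$ and $\rho\le8(d+1)^2$. Hence the condition of (a) holds, and again $m<\rho^k$. Every finite set of vectors in $\mathbb Q^M$ has a subset of size at most $M$, computable in polynomial time, that expresses each of the vectors with coefficients in $[-2,2]$ (Awerbuch and Kleinberg 2008). We select the nodes of such a subset of $\{v(u):u\in U_i\}$.

For a tuple $t$, the product $\prod_{p\in t}\ell_p(\varphi(u))$ is linear in $v(u)$. As $k\le M$, it is at least $(1-\varepsilon)^k\ge7/8$ where $t$ is true. Where $t$ is false, its absolute value is at most $\varepsilon(1+\varepsilon)^{k-1}\le2\varepsilon$. If $t$ were true at a node of $U_i$ and false at all selected nodes, we would get $7/8\le2M\cdot2\varepsilon\le1/2$. ∎

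Both parts return optimal plans, so they extend to sketches as in Theorem 3, with an extra factor $H$. For fixed $k$, polynomially many expansions thus suffice up to an error of order $1/\sqrt{d\log d}$. By Theorem 12(c), they do not suffice for errors $\omega(\sqrt{\log d/d})$, even at width one.

## 6 Learning Sketches

So far the subgoal test was given. We now treat it as a teacher that the planner should stop needing. Besides the view used for search, let each node have a **feature view** $\psi\in\mathbb Z^e$ with entries of absolute value at most $2^\beta$. The two views may coincide.

The features of $R$ have **degree** $c$ if, throughout $\mathcal Q$, each numerical feature is a fixed polynomial of degree at most $c$ in $\psi$, and each Boolean feature or its negation says that such a polynomial is zero. The learner knows neither the polynomials nor the rules. The coefficients are arbitrary, so there is no finite pool of features to search.

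### 6.1 Sketches as Threshold Functions

We call the effects $n{\downarrow}$ and $n{\uparrow}$ *arrows*. A sketch is **simple** if each rule has at most one arrow, and any two rules with arrows on different features meet one of the following requirements:

- their conditions contradict each other, or
- the effects of one do not mention the feature on which the other has its arrow.

All seven sketches of Drexler, Seipp, and Geffner (2021) are simple. Floortile has a single rule, TPP and Barman meet the second requirement, and the other four meet the first.

**Lemma 9.** *Let the features of $R$ have degree $c$ and values at most $V$, where $V\ge2$. There is a polynomial $h$ such that, for all pairs of nodes with states $s,s'$ and feature views $x,x'$, we have $s'\in G_R(s)$ iff $h(x,x')>0$. Its degree is at most $c(4|\Phi|+1)$ if $R$ is simple, and $O(c|\Phi|^2\log V)$ in general.*

*Proof.* We list $2|\Phi|$ polynomials $z_i(x,x')$ of degree at most $c$. A numerical feature $n$ contributes $n(s)$ and the difference $\Delta n=n(s')-n(s)$. A Boolean feature contributes its polynomial at $x$ and at $x'$. The *support* of a pair is the set of indices $i$ with $z_i\ne0$. It determines which conditions and Boolean effects hold, and which features change. So whether $s'\in G_R(s)$ depends only on the support and on the signs of the nonzero differences.

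For each support $S$ that occurs, we first construct a polynomial $h_S$ that is positive on the subgoal pairs with support $S$ and negative on the other pairs with support $S$.

Suppose that $R$ is simple. Take two rules, each satisfied by some pair with support $S$. Their conditions are compatible, and each mentions every numerical feature that changes under $S$. So they do not have arrows on different features. Membership is therefore constant on $S$ or depends on the sign of one nonzero $\Delta n$, and we take $h_S=\pm1$ or $h_S=\pm\Delta n$.

In general, let $\Delta_1,\dots,\Delta_a$ be the nonzero differences under $S$, and put
$$q(y)=\prod_{j=0}^{\lfloor\log_2V\rfloor}(y+2^j)^{2a}.$$
For $1\le y\le V$ we have $q(y)>0$ and $q(y)\ge9^aq(-y)\ge0$. This holds because $y+2^j\ge|y-2^j|$ for all $j$, and $y+2^j\ge3|y-2^j|$ for $j=\lfloor\log_2y\rfloor$. For $\sigma\in\{\pm1\}^a$, let $\lambda_\sigma=1$ if support $S$ with signs $\sigma$ satisfies a rule, and $\lambda_\sigma=-1$ otherwise. Take
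$$h_S=\sum_\sigma\lambda_\sigma\prod_{i=1}^aq(\sigma_i\Delta_i).$$
In absolute value, the term of the true sign vector is at least $9^a$ times each of the other $2^a-1$ terms. So it determines the sign of $h_S$.

Finally, let
$$h=\sum_S\Lambda^{|S|}\,h_S\prod_{i\in S}z_i^2 .$$
At a pair with support $S$, only the terms of subsets of $S$ can be nonzero. The term of $S$ itself is nonzero and has the highest power of $\Lambda$ among them. There are finitely many pairs $(x,x')$, so for large $\Lambda$ the sign of $h$ is that of $h_S$ at all of them. The degree of $h$ exceeds the largest degree of an $h_S$ by at most $4c|\Phi|$. ∎

### 6.2 The Learner

We use the following result of Maass and Turán (1994). An unknown halfspace over the integer points of $[-2^\tau,2^\tau]^F$ can be learned from counterexamples. The algorithm maintains a hypothesis and revises it, in time polynomial in $F$ and $\tau$, when given a point that it misclassifies. It makes $O(F^2(\log F+\tau))$ revisions.

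**Theorem 10.** *Let $R$ be a sketch of width at most $k$ over $\mathcal Q$ whose features have degree $c$, and let the atoms be visible in a view of dimension $d$. Let $\gamma$ be the degree bound of Lemma 9 and $F=\binom{2e+\gamma}{\gamma}$. There is a learner that, given $k$, $\gamma$, $\beta$, and $H$, does the following on every sequence of problems from $\mathcal Q$.*

1. *It solves each problem in time polynomial in $H$, $b$, $M$, $F$, and the bit lengths of the views.*
2. *It uses the subgoal test on $O(F^2(\log F+\gamma\beta))$ problems in total, at most $2HbM$ times on each.*

*For fixed $k$, $c$, and $|\Phi|$, these bounds are polynomial if $R$ is simple, and quasi-polynomial otherwise.*

*Proof.* Represent a pair of nodes by the $F$ monomials of degree at most $\gamma$ in $(x,x')$. These are integers of absolute value at most $2^{\gamma\beta}$. By Lemma 9, the subgoal test is a halfspace in this representation. The learner maintains the hypothesis of the Maass–Turán algorithm.

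On a new problem, it runs Span$_R$($k$) with the hypothesis in place of the subgoal test, for at most $H$ subproblems. Each search halts within $M$ expansions whatever the hypothesis is, so at most $HbM$ pairs are classified. If a goal is reached, the teacher is not consulted.

Otherwise, the learner submits all classified pairs to the subgoal test. One of them was misclassified, since a run with correct answers succeeds by Theorem 3. The learner revises its hypothesis with this pair, and then solves the problem from its initial state using the true test. Every problem on which the teacher is consulted thus causes a revision, and the bound follows. ∎

No distribution over the problems is assumed. The states can also remain hidden during learning. Suppose that all problems share one faithfully labeled transition system, and that each initial state is given by a path of polynomial length from a fixed reference state. Then the label counts from that state serve as $\psi$, and every polynomial in the atoms is a polynomial of no larger degree in $\psi$.

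### 6.3 Generalizing over Instance Sizes

Sketches are meant to hold for any number of objects, and the learner can exploit this when observations are organized by objects. Let each tuple $o$ of at most $\alpha$ objects be shown as a vector $y(o)\in\mathbb Z^{m}$. We call this a *relational embedding* if every predicate, including the static and goal predicates, is an unknown affine function of $y(o)$ that is the same throughout $\mathcal Q$. A *counting feature* is the number of object tuples that satisfy a quantifier-free formula over these predicates, or says whether that number is zero.

**Corollary 11.** *Fix a domain and a simple sketch of bounded width over counting features, with known bounds on the width and on the number and size of the features. Consider instances with at most $n$ objects, shown through a relational embedding of dimension $m\ge2$ with entries of $O(\log n)$ bits. The learner solves each instance in time polynomial in $n$ and $m$, and consults the teacher on at most $m^{O(1)}\log n$ instances.*

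*Proof.* The search view lists all vectors $y(o)$, so the atoms are visible. Let each formula have at most $c$ variables and $c$ atoms. Its truth value is then a polynomial of degree at most $c$ in the coordinates of the vectors $y(o)$, where $o$ ranges over tuples of its variables.

For each $j\le c$ and each monomial of this kind in the variables $x_1,\dots,x_j$, let $\psi$ contain the sum of the monomial over all assignments of objects to these variables. There are $m^{O(1)}$ such sums, each of $O(\log n)$ bits and computable in polynomial time. Every count is linear in $\psi$, with coefficients that do not depend on the instance. Theorem 10 applies with $H=(n^c+1)^{|\Phi|}$. ∎

The sketches of Drexler, Seipp, and Geffner (2021) for Childsnack, Grid, and Schedule use only counting features, once constants are read as unary predicates. In Grid, for example, the robot holds a key for a closed lock iff some triple satisfies
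$$holding(x)\wedge key\text{-}shape(x,y)\wedge lock\text{-}shape(z,y)\wedge locked(z).$$
The corollary does not cover features like the minimum distance used in Driverlog.

## 7 Lower Bounds

The next theorem shows that the exponent in Theorem 4 is optimal, that action names alone do not suffice without well-formedness, and that the error in Theorem 8(a) is nearly optimal. It also shows that the subgoal test cannot be dropped.

**Theorem 12.** *A randomized planner that succeeds with probability at least $1/2$ needs, in the worst case:*

*(a) $a^k/2-1$ expansions on problems of width at most $k$ with $ak+1$ faithful labels;*

*(b) $2^{\Omega(d)}$ expansions on STRIPS problems of width at most $2$ with $d$ actions, whose names are shown;*

*(c) $2^{\lfloor\varepsilon^2d/13\rfloor-1}-1$ expansions on problems of width $1$ with no labels and an $\varepsilon$-accurate view of dimension $d$, for $\varepsilon\le1$;*

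*(d) $2^{\Omega(N)}$ expansions, if it has no subgoal test, on problems with $N$ atoms that have a simple sketch of width $0$ over one feature of degree $1$, even if all atoms and action names are shown.*

The actions in (b) can be read as schemas without arguments, so the exponential dependence on $K$ in Theorem 6 is also unavoidable. Example plans do not replace the teacher either, as they do not show where the subgoals are.

**Theorem 13.** *Assume that local pseudorandom generators with polynomial stretch exist, as stated in the appendix. Consider classes of propositional problems that have a simple sketch of width at most $1$ over two features of degree $2$ in the atoms, with all atoms shown. No polynomial-time learner can, for every such class and every distribution on it, use random problems with their $\mathrm{SIW}_R$ plans to solve a new random problem with probability at least $1/2$, given the simulators but no subgoal test.*

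Both proofs are in the appendix.

## 8 Related Work

The closest work is on **width-based planning with simulators**. Francès et al. (2017) remove the action model and keep the state variables. Bonet and Geffner (2024) define IW over any explicit set of tuples, and Theorem 6 can be obtained with that algorithm as well. Theorem 4 cannot be obtained by listing the candidate atoms, since these are unknown combinations of labels and their number is exponential. IW has also been run on pixel features and on learned features (Bandres, Bonet, and Geffner 2018; Junyent, Jonsson, and Gómez 2019; Dittadi, Drachmann, and Bolander 2021), where its success depends on the width over the features chosen.

**Sketch learning** was introduced by Drexler, Seipp, and Geffner (2022), who select rules and features from a pool by combinatorial optimization. Aichmüller and Geffner (2025) replace the pool by a neural network over the predicates. These methods need no teacher, but they need the state language and do not bound the number of failures on new instances. Another route is to **learn the state language** first (Bonet and Geffner 2020; Gösgens, Jansen, and Geffner 2025). We take well-formedness and action patterns from the latter work. The identity in the proof of Theorem 4 is the state equation of Petri nets, which is used for heuristics when the action model is known (Bonet 2013).

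Pruning by **linear dependence** is an established technique. It is used to compute affine and polynomial program invariants (Karr 1976; Müller-Olm and Seidl 2004) and representative sets in dynamic programming (Bodlaender et al. 2015). Our contribution is to show that it preserves the guarantees of width for unknown atoms. Elliptical exploration bonuses in reinforcement learning are a related heuristic (Henaff et al. 2022). The scale $\varepsilon\sqrt d$ and the use of nearly orthogonal vectors in lower bounds are known for misspecified linear value functions (Du et al. 2020; Lattimore, Szepesvári, and Weisz 2020). Here, Lemma 7 keeps the threshold at that scale for every width. The hash in Corollary 5 is an additive version of that of Zobrist (1970).

The polynomial $q$ in Lemma 9 follows Beigel, Reingold, and Spielman (1995), and its use for learning **threshold functions** follows Klivans, O'Donnell, and Servedio (2004). Theorem 13 combines the hardness method of Daniely and Vardi (2021) with the link between multiple-instance learning and DNF formulas (Auer, Long, and Srinivasan 1998).

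## 9 Conclusions and Future Work

The guarantees of bounded-width sketches do not require a known state language. In a deterministic simulator, it is enough to recognize when the same change happens again, or to observe vectors in which the atoms are close enough to affine. If the features are low-degree polynomials of the observations, the subgoal test can be learned from a teacher as well. Information about subgoals is needed in general, even when the states are fully visible.

Three questions remain open. We do not know whether polynomial running time is possible for all errors allowed in Theorem 8(a), or whether sketches that are not simple can be learned in polynomial time. We have also not evaluated the algorithms empirically. The exponents of the learner are large, and Span($k$) can keep many more nodes than IW($k$) when labels far outnumber atoms.

## Appendix: Proofs of the Lower Bounds

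### A.1 Proof of Theorem 12

All four parts use a combination lock with a secret $z\in\{1,\dots,a\}^L$. The atoms include $at_0,\dots,at_L$, the atoms $x_{i,j}$ for $i\le L$ and $j\le a$, and the goal atom $done$. Of these, only $at_0$ is true initially. Action $(i,j)$ requires and deletes $at_{i-1}$, and adds $at_i$ and $x_{i,j}$. Children are listed in the order of $j$. A last action $open$ requires and deletes $at_L$ and adds $done$. Its further preconditions, given below, hold only at the node $z$.

In each part, what the planner observes is independent of $z$ until it expands the node $z$. Fix its random choices and run it on the answers in which $open$ is never applicable. If it makes at most $T$ expansions and outputs one sequence, it succeeds for at most $T+1$ secrets. Averaging over $z$, success with probability $1/2$ requires $T\ge a^L/2-1$.

(a) Let $L=k$. Action $(i,z_i)$ also adds a hidden atom $q_i$, and $open$ requires all $q_i$. The $ak+1$ action names are faithful labels. The chain consists of $\{at_0\}$, the tuples $\{q_1,\dots,q_i\}$ for $1\le i\le k$, and $\{done\}$.

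(b) Let $a=2$. A hidden atom $q$ is initially true, is deleted by every action $(i,j)$ with $j\ne z_i$, and is required by $open$. There are $2L+1$ actions. The chain consists of the tuples $\{at_i,q\}$ and $\{done\}$.

(c) Let $a=2$ and $L=\lfloor\varepsilon^2d/13\rfloor$, which we may assume to be positive. There are hidden atoms $q_i$ and $\bar q_i$, of which only $q_0$ is true initially. Each action $(i,j)$ has two versions. One requires and deletes $q_{i-1}$, and adds $q_i$ if $j=z_i$ and $\bar q_i$ otherwise. The other requires and deletes $\bar q_{i-1}$ and adds $\bar q_i$. The action $open$ requires and deletes $q_L$. The chain is $\{q_0\},\dots,\{q_L\},\{done\}$.

Let $d'=\lceil(4L+4)/\varepsilon^2\rceil$. Give each of the fewer than $2^{L+1}$ strings $w$ of length at most $L$ a random vector $y_w\in\{\pm1\}^{d'}$. By Hoeffding's inequality, the probability that $|\langle y_w,y_{w'}\rangle|>\varepsilon d'$ for some $w\ne w'$ is at most $2^{2L+2}\exp(-\varepsilon^2d'/2)<1$. Fix vectors for which this does not happen, independently of $z$.

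The view of node $w$ lists the atoms $at_i$ and $x_{i,j}$ and the vector $y_w$. At the goal node, the vector is zero. The dimension is $3L+1+d'\le13L/\varepsilon^2\le d$, and we pad with zeros. The atom $q_i$ is within $\varepsilon$ of the inner product of the vector with $y_{z_1\cdots z_i}/d'$. Moreover, $\bar q_i=at_i-q_i$ and $done=1-\sum_iat_i$. So the view is $\varepsilon$-accurate.

(d) Let $a=2$, and let $open$ require all atoms $x_{i,z_i}$. There are $3L+2$ atoms. Let $f$ count the false atoms among $x_{1,z_1},\dots,x_{L,z_L},done$. The sketch $\{f>0\}\mapsto\{f{\downarrow}\}$ has width $0$, because its $R$-reachable states are those on the unique plan. ∎

### A.2 Proof of Theorem 13

We use the assumption of Daniely and Vardi (2021). For every constant $\sigma>1$, there are a constant $l$ and a predicate $\chi:\{0,1\}^l\to\{0,1\}$ with the following property. Let $x\in\{0,1\}^n$ be uniform, and let $S_1,\dots,S_{n^\sigma}$ be independent uniform tuples of $l$ distinct indices. Given the tuples, no probabilistic polynomial-time algorithm distinguishes the bits $\chi(x_{S_i})$ from uniform bits with advantage above $1/3$. Such a predicate is not constant.

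Any $n$ tuples $S_i$ with bits $z_i$ define a problem. Static atoms $shows(i,j,v)$ say that the $j$-th index of $S_i$ is $v$. An agent moves through junctions $J_0,\dots,J_n$, starting at $J_0$. Two one-way corridors, numbered $0$ and $1$, lead from $J_{i-1}$ to $J_i$. Corridor $\zeta$ passes in a fixed order through cells $C_{i,y}$, one for each $y\in\chi^{-1}(\zeta)$, and entering it adds $took(i,\zeta)$. At $J_n$, a last action requires all atoms $took(i,z_i)$ and adds the goal atom $done$. The problem has a unique optimal plan, which can be written down from the bits $z_i$.

Let $\mathcal Q_x$ consist of the problems with $z_i=\chi(x_{S_i})$ for all $i$. Let the Boolean feature $p$ say that the agent is in a cell $C_{i,y}$ with $y=x_{S_i}$. It is true iff the quadratic polynomial
$$\sum_iat(J_i)+\sum_{i,y,j,v:\;x_v\ne y_j}at(C_{i,y})\,shows(i,j,v)$$
is zero. Let $f$ be the number of junctions ahead of the agent plus $1-done$, which has degree $1$. The sketch
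$$\{\neg p\}\mapsto\{p\},\qquad\{p,\,f>0\}\mapsto\{\neg p,\,f{\downarrow}\}$$
is simple and terminating. From $J_{i-1}$, the only reachable subgoal is the cell $C_{i,x_{S_i}}$, which lies in corridor $z_i$. From there, the closest subgoal is $J_i$. From $J_n$, the goal is one step away. The position atoms along the corridor form a chain for each subproblem. So the sketch has width at most $1$, and $\mathrm{SIW}_R$ returns the optimal plan.

Suppose that a learner as in the theorem exists. For every fixed $l$ and large $n$, the problems have at most $n^3$ atoms and actions. The learner therefore runs in time $n^\theta$, for an integer $\theta$ that does not depend on $\chi$. Take $\chi$ for $\sigma=\theta+2$. Given $n^\sigma$ tuples with bits, split them into blocks of size $n$ and build a problem from each block. Run the learner for $n^\theta$ steps, with the last problem as the new one and the others, with their plans, as examples. Accept if it solves the new problem.

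If the bits are $\chi(x_{S_i})$, the problems are independent samples from $\mathcal Q_x$, and we accept with probability at least $1/2$. If the bits are uniform, the new problem is a lock with an independent uniform secret. By the argument of A.1, we then accept with probability at most $(n^\theta+1)2^{-n}$. The advantage exceeds $1/3$ for large $n$, a contradiction. ∎
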